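\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}

\title{The distance between discrete and continuous state constraints under the inward pointing condition: sharp rates in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}: A control that respects a state constraint only at sampling times has to be corrected before it can be used. We determine the worst-case size of the correction. The dynamics are time independent, bounded and Lipschitz in the state, and the control set is compact. The constraint is any closed subset of $\R^m$ that contains the initial state and satisfies the classical strict inward pointing condition. We prove that a violation of size $\eps$ can be removed by changing the control on a set of times of measure $O(\eps)$ if $m=1$, $O(\eps|\ln\eps|)$ if $m=2$, and $O(1/|\ln\eps|)$ if $m\geq3$. The same rates bound the $W^{1,1}$ distance to a feasible trajectory, also for bounded Lipschitz differential inclusions, and each rate is attained. With $\eps=1/n$ they bound the error in the optimal value caused by using $n$ sampling intervals, for bounded costs that are Lipschitz in the state and only measurable in time. For one fixed problem of this kind in $\R^3$, that error is at least $c/(\ln n)^2$.

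\medskip
\textbf{MSC2020}: 49J15, 49M25, 34A60.

\section{Introduction}
State constraints have been a central topic of optimal control since the work of Dubovitskii and Milyutin \cite{DM65}; see the monograph \cite{V00}. In computations they are imposed at finitely many times. Yang \cite{Y17} asked in what sense the resulting problem is near-optimal for the original one.

To describe the question, let the state satisfy
\begin{equation}\label{ode}
\dot X^u(t)=b(X^u(t),u(t)),\qquad X^u(0)=x_0\in\Sb,
\end{equation}
where $\Sb\subset\R^m$ is closed, and let the cost be
\begin{equation}\label{cost}
J(u)=\int_0^Tf(t,X^u(t),u(t))\,dt+\Psi(X^u(T)).
\end{equation}
The continuous and the discrete state constraints are, respectively,
\begin{align}
X^u(t)&\in\Sb,\qquad 0\leq t\leq T,\label{cc}\\
X^u(iT/n)&\in\Sb,\qquad i=0,1,\dots,n.\label{dc}
\end{align}
A control satisfying (\ref{dc}) violates (\ref{cc}) by at most $\eps=O(1/n)$. The key step in \cite{Y17} is to repair such a violation while changing the state little in the uniform norm and the control little in $L^1$. That paper treats $m=1$ and $\Sb=[0,\infty)$, and attributes the restriction to its technique.

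In higher dimensions this is the problem of $W^{1,1}$ estimates for neighbouring feasible trajectories. Its standard hypothesis is the strict inward pointing condition, which goes back to Soner \cite{S86}. Under this condition the uniform distance to a feasible trajectory is $O(\eps)$ for general closed sets; see Clarke, Rifford and Stern \cite{CRS02} and Bettiol, Frankowska and Vinter \cite{BFV12}. The $W^{1,1}$ distance, which also compares velocities, is more delicate. Bettiol, Bressan and Vinter \cite{BBV10,BBV11} showed that it is $O(\eps)$ for a smooth boundary, but can be of order $\eps|\ln\eps|$ at a corner formed by two half-spaces. Bressan and Facchi \cite{BF11} proved the bound $O(\eps|\ln\eps|)$ for all compact convex sets. Frankowska and Mazzola \cite{FM13} obtained a linear bound for nonsmooth sets under a stronger inward pointing condition. For general closed sets under the classical condition, we know of no earlier $W^{1,1}$ bound that is uniform over controls and tends to zero with $\eps$.

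We settle this case. Put
\begin{equation}\label{omega}
\omega_1(\eps)=\eps,\qquad \omega_2(\eps)=\eps\ln(2+1/\eps),\qquad
\omega_m(\eps)=\frac1{\ln(2+1/\eps)}\quad(m\geq3).
\end{equation}
Suppose that $b$ is bounded and Lipschitz in the state, the control set is compact, and the strict inward pointing condition holds. Theorem \ref{main} shows that a violation $\eps$ can be removed by changing the control on a set of measure at most $C\omega_m(\eps)$. Theorem \ref{sharp} shows that this is optimal in each dimension, even for $\dot X=u$ and for controls that satisfy (\ref{dc}). The case $m=1$ and the lower bound for $m=2$ are essentially known. What is new is that the Bressan--Facchi rate holds in the plane without convexity, that a uniform rate exists in every dimension, and that from dimension three on no power of $\eps$ is possible. Theorems \ref{value} and \ref{fixed} give the consequences for optimal values.

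The main idea is as follows. Soner's construction steers inward for a time $\tau$ and then follows the old control with delay $\tau$. This keeps the state close, but it may change the control at every time. We store the piece of control displaced by the inward motion and then continue with no delay. The stored piece is played back, and a new one is stored, only when the shape of the trajectory at scale $\tau$ has changed. Orthogonality bounds the total duration of these exchanges, summed over all dyadic $\tau$, so some scale is cheap. This way of selecting a scale is borrowed from quantitative differentiation; see \cite{C12}. In the plane a different construction, which uses the order of the real line, does much better.

Section 2 states the assumptions. Section 3 proves the upper bounds, and Section 4 gives the examples. Appendix A contains the planar construction.

\section{Optimal control problem}
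Let $T>0$. A control is a measurable map $u:[0,T]\to U$. We write $\mathcal A$ and $\mathcal A_n$ for the sets of controls that satisfy (\ref{cc}) and (\ref{dc}), and we set
$$
V(x_0)=\inf_{u\in\mathcal A}J(u),\qquad V_n(x_0)=\inf_{u\in\mathcal A_n}J(u),\qquad F(x)=\operatorname{co}b(x,U).
$$

\begin{assumption}\label{A1}
The set $U\subset\R^k$ is nonempty and compact, $b:\R^m\times U\to\R^m$ is continuous, and for some $M\geq1$,
$$
|b(x,u)|\leq M,\qquad |b(x,u)-b(y,u)|\leq M|x-y|.
$$
\end{assumption}

\begin{assumption}\label{A2}
The set $\Sb$ is closed. For each $x\in\partial\Sb$, the set $F(x)$ meets the interior of the Clarke tangent cone to $\Sb$ at $x$.
\end{assumption}

\begin{assumption}\label{A3}
The function $f$ is Borel measurable. For some $M_0$, both $f$ and $\Psi$ are bounded by $M_0$ and are $M_0$-Lipschitz in $x$.
\end{assumption}

\begin{remark}
Assumption \ref{A2} is strict, whereas the boundary assumption of \cite{Y17} is not. On the other hand, we need neither a connected control set nor any invertibility of $b$ in $u$.
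\end{remark}

Fix $r_0>0$ and let $|x_0|\leq r_0$. The letter $C$ denotes constants that depend only on $b,U,\Sb,T,r_0$ and, where costs occur, on $M_0$. We compare controls in Ekeland's metric
$$
D(u,\hat u)=\operatorname{meas}\{t:u(t)\neq\hat u(t)\}.
$$
By Gronwall's inequality,
\begin{equation}\label{gron}
\sup_t|X^u-X^{\hat u}|+\int_0^T\big(|\dot X^u-\dot X^{\hat u}|+|u-\hat u|\big)dt\leq C\,D(u,\hat u).
\end{equation}

We use Assumption \ref{A2} through the following theorem of Rockafellar \cite{R79}. If $\bar x\in\partial\Sb$ and $v_0$ is interior to the Clarke tangent cone at $\bar x$, then $v_0\neq0$, and near $\bar x$ the set $\Sb$ is the epigraph of a Lipschitz function in the direction $v_0$.

\begin{lemma}\label{chart}
Let Assumptions \ref{A1} and \ref{A2} hold. There are $\rho>0$ and $L\geq1$ with the following property. If $|x_*|\leq r_0+MT$ and $\dist(x_*,\partial\Sb)\leq\rho$, then there are $v\in F(x_*)$, $p\in\R^m$ and an $L$-Lipschitz function $H:\R^m\to\R$ such that
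\begin{equation}\label{Hp}
H(x+tv)=H(x)+t\quad(x\in\R^m,\ t\in\R),\qquad |p|\leq L,\qquad p\cdot v=1.
\end{equation}
Moreover, $p\cdot z\leq1$ for all $z\in F(x_*)$, and $\Sb$ coincides with $\{H\geq0\}$ in the closed ball of radius $\rho$ about $x_*$.
\end{lemma}
\pf Let $\bar x\in\partial\Sb$. By Rockafellar's theorem there are $v_0\in F(\bar x)$ and an $L_0$-Lipschitz function $H_0$ on $\R^m$ such that $H_0(x+tv_0)=H_0(x)+t$, and $\Sb=\{H_0\geq0\}$ near $\bar x$. Almost everywhere, $\nabla H_0$ belongs to the compact convex set $\Pi=\{q:|q|\leq L_0,\ q\cdot v_0=1\}$.

For $x_*$ near $\bar x$, the minimax theorem gives $v\in F(x_*)$ and $q\in\Pi$ with
$$
q\cdot z\leq q\cdot v\leq\tilde q\cdot v\qquad(z\in F(x_*),\ \tilde q\in\Pi).
$$
The set $F(x_*)$ contains a point within $1/(2L_0)$ of $v_0$, so $q\cdot v\geq1/2$. Hence $H_0(x+tv)\geq H_0(x)+t/2$ for $t\geq0$. Put $p=q/(q\cdot v)$, and let $H(x)$ be the unique $t$ with $H_0(x-tv)=0$. Then $|p|\leq2L_0$, the function $H$ is $2L_0$-Lipschitz with the same sign as $H_0$, and $H(x+tv)=H(x)+t$. A finite cover of $\partial\Sb\cap\{|x|\leq r_0+MT+1\}$ gives uniform $\rho$ and $L$.\epf

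\section{The distance between discrete and continuous state constraints}
We first solve a rearrangement problem for a finite sequence of vectors, and then transfer the solution to equation (\ref{ode}).

\subsection{Rearrangement of a discrete path}
Let $H$ be $L$-Lipschitz, let $v,p$ satisfy (\ref{Hp}) with $|v|\leq M$, and put $K_0=2LM$. In this subsection and in Appendix A, $z_0=0,z_1,\dots,z_n$ are points of $\R^m$ whose increments $d_j=z_j-z_{j-1}$ and heights satisfy
\begin{equation}\label{path}
|d_j|\leq M,\qquad H(z_j)\geq-K_0.
\end{equation}
The constants in these two places depend only on $L$ and $M$.

\begin{definition}
A schedule assigns to each step $j\in\{1,\dots,n\}$ an integer $\sigma(j)\in[0,j]$. The step is kept if $\sigma(j)=j$. It is a push if $\sigma(j)=0$, and then it also carries a number $\nu_j$ with $1\leq\nu_j\leq\max(1,p\cdot d_j)$. The new path is defined by $y_0=0$ and
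$$
y_j-y_{j-1}=\nu_jv\quad\text{for a push},\qquad y_j-y_{j-1}=d_{\sigma(j)}\quad\text{otherwise}.
$$
The size of the schedule is the number of steps that are not kept. For $K\geq K_0$, the schedule is $(K,R)$-safe if
\begin{itemize}
\item[(S1)] $H(y_{j-1})\geq K$ whenever step $j$ is not a push;
\item[(S2)] $|y_j-z_j|\leq RK$ for all $j$;
\item[(S3)] $\sum_{j=1}^n(j-\sigma(j))\leq RKn$.
\end{itemize}
\end{definition}

\begin{lemma}\label{general}
For every integer $N\geq1$ there is a $(K,6M)$-safe schedule with $K\leq C2^N$ and with size at most $C(2^N+n/N)$.
\end{lemma}
\pf Put $d_j=0$ and $z_j=z_n$ for $j>n$. We define schedules for all $j\geq1$ and restrict them to $j\leq n$. Let $\eta=1/(12L)$, and fix an integer $q$ with $2^q\geq8M/\eta$. Note that $2^q\geq4K_0$.

\textbf{Step 1}: We construct one safe schedule for each $B=2^a$ with $a\geq q$. The $k$-th block consists of the steps $(k-1)B+1,\dots,kB$. Its shape is
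$$
\Gamma_k(l)=z_{(k-1)B+l}-z_{(k-1)B},\qquad 0\leq l\leq B.
$$
Let $k_1=1$, and let $k_{r+1}$ be the first $k>k_r$ with $\max_l|\Gamma_k(l)-\Gamma_{k_r}(l)|>\eta B$. This sequence is finite, and we regard the term after the last one as $\infty$. Push throughout block $1$, with $\nu_j=1$. In block $k_{r+1}$ use the increments of block $k_r$, in their original order. Keep all other steps.

Let $k_r\leq k<k_{r+1}$. After $k$ blocks, every increment up to that time has been used exactly once, except those of block $k_r$. Thus
$$
y_{kB}=z_{kB}+Bv-\Gamma_{k_r}(B),
$$
which is within $\eta B$ of $z_{(k-1)B}+Bv$. In block $k+1$ the new path follows either $\Gamma_{k_r}$ or a shape within $\eta B$ of it. In both cases it follows a shape within $2\eta B$ of $\Gamma_k$. Therefore
\begin{equation}\label{delay}
|y_j-z_{j-B}-Bv|\leq3\eta B\qquad(j\geq B).
\end{equation}
It follows that $H(y_j)\geq-K_0+B-B/4\geq B/2$ for $j\geq B$, which is (S1) with $K=B/2$. Also $|y_j-z_j|\leq3MB$ for all $j$, which is (S2). In (S3), the pushes contribute at most $Bn$. The other steps contribute at most $\sum B^2(k_{r+1}-k_r)\leq Bn$, where the sum is over the blocks $k_{r+1}$ that meet $\{1,\dots,n\}$. So the schedule is $(B/2,6M)$-safe. Its size is at most $2^a+2^aP_a$, where $P_a$ is the number of pairs $(k_r,k_{r+1})$ with $k_{r+1}$ finite.

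\textbf{Step 2}: We prove that
\begin{equation}\label{packing}
\sum_{a\geq q}2^aP_a\leq Cn.
\end{equation}
Regard $d=(d_j)$ as an element of $\ell^2$, with norm $\|\cdot\|$. Let $E_s$ be the operator that averages over consecutive blocks of length $2^s$, and let $\Delta_s=E_sd-E_{s+1}d$. The $\Delta_s$ are orthogonal, and
$$
\sum_{s\geq0}\|\Delta_s\|^2\leq M^2n,\qquad E_{a-q}d=\sum_{s\geq a-q}\Delta_s.
$$
For fixed $a$ and a sequence $w$, define
$$
\Lambda w=\big(w_{(k_{r+1}-1)B+l}-w_{(k_r-1)B+l}\big)_{1\leq r\leq P_a,\ 1\leq l\leq B}.
$$
The partial sums of $d-E_{a-q}d$ vanish at multiples of $2^{a-q}$, so they are bounded by $2M2^{a-q}\leq\eta B/4$. By the definition of $k_{r+1}$, for each $r$ the $B$ entries of $\Lambda E_{a-q}d$ have norms that add up to at least $\eta B/2$. The Cauchy--Schwarz inequality gives
$$
\|\Lambda E_{a-q}d\|^2\geq\eta^2BP_a/4.
$$

For every $w$ we have $\|\Lambda w\|\leq2\|w\|$. Suppose that $w$ is constant on blocks of length $2^s$, where $s\geq a$. Then only pairs whose two members lie in different long blocks contribute to $\Lambda w$. Each long block is involved in at most two such pairs, so $\|\Lambda w\|^2\leq4\cdot2^{a-s}\|w\|^2$. Applying these bounds to $w=\Delta_s$, we obtain
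$$
(2^aP_a)^{1/2}\leq\frac4\eta\sum_{s\geq a-q}2^{-(s-a)^+/2}\|\Delta_s\|.
$$
The right side is a convolution with a summable sequence. Young's inequality now gives (\ref{packing}).

By (\ref{packing}), some $a\in\{q,\dots,q+N-1\}$ has $2^aP_a\leq Cn/N$. The corresponding schedule has the required size.\epf

The next lemma is proved in Appendix A.

\begin{lemma}\label{planar}
If $m\leq2$, there is a $(K_0,C)$-safe schedule whose size is at most $C\ln(n+1)$ for $m=2$, and at most $C$ for $m=1$.
\end{lemma}

\subsection{Near-optimal control problem}
We now turn a safe schedule into a feasible control on a short interval.

\begin{lemma}\label{local}
Let Assumptions \ref{A1} and \ref{A2} hold. There is $\delta>0$, with $T/\delta$ an integer, that has the following property. Let $\hat X$ be the trajectory of a control $\hat u$ on $[0,\delta]$, starting at $x_*\in\Sb$ with $|x_*|\leq r_0+MT$, and let $\dist(\hat X(t),\Sb)\leq\eps$ for all $t$. Then, for each integer $N\geq1$, there is a control $u$ whose trajectory $X$ from $x_*$ stays in $\Sb$ and satisfies
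$$
\sup|X-\hat X|\leq C2^N\eps,\qquad D(u,\hat u)\leq C(2^N\eps+1/N).
$$
If $m\leq2$, there is also such a control with $\sup|X-\hat X|\leq C\eps$ and $D(u,\hat u)\leq C\omega_m(\eps)$.
\end{lemma}
\pf We require $\delta\leq1$ and $2M\delta\leq\rho$. If $\dist(x_*,\partial\Sb)>\rho$, take $u=\hat u$. Otherwise let $H,v,p$ be given by Lemma \ref{chart}. Since $x_*\in\Sb$, we may assume $0<\eps\leq M\delta$. A point of $\Sb$ nearest to $\hat X(t)$ lies within $\rho$ of $x_*$, so $H(\hat X(t))\geq-L\eps$.

Put $n=\lfloor M\delta/\eps\rfloor$ and $h=\delta/n$, so that $\eps/M\leq h\leq2\eps/M$. The points $z_j=(\hat X(jh)-x_*)/h$ and the function $z\mapsto H(x_*+hz)/h$ satisfy (\ref{Hp}) and (\ref{path}). Take a $(K,R)$-safe schedule from Lemma \ref{general} or Lemma \ref{planar}. The number $R$, and the constants $C_1$ below, depend only on $L$ and $M$.

\textbf{Step 1}: We define the control. Write $v=\sum_i\lambda_ib(x_*,u_i)$ as a finite convex combination, and let $r=1-1/(4LM)$. On each interval $(hr^{k+1},hr^k]$, $k\geq0$, let $u^*$ take the value $u_i$ for a fraction $\lambda_i$ of the time. Then
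\begin{equation}\label{push}
\Big|\int_0^tb(x_*,u^*(s))\,ds-tv\Big|\leq2M(1-r)t=\frac t{2L}\qquad(0\leq t\leq h),
\end{equation}
and the left side vanishes at $t=h$. On the $j$-th step $((j-1)h,jh]$, set
$$
(u(t),Z(t))=\begin{cases}\big(u^*(t-(j-1)h),\,x_*\big)&\text{if }\sigma(j)=0,\\
(\hat u,\hat X)\big(t-(j-\sigma(j))h\big)&\text{if }\sigma(j)\geq1.\end{cases}
$$
Let $X$ be the trajectory of $u$, and put
$$
Y(t)=x_*+\int_0^tb(Z(s),u(s))\,ds,\qquad e(t)=M|Y(t)-Z(t)|.
$$
Since $|\dot X-\dot Y|\leq M|X-Y|+e$, Gronwall's inequality gives
\begin{equation}\label{fil}
|\dot X(t)-\dot Y(t)|\leq e(t)+M\exp(Mt)\int_0^te(s)\,ds\qquad\text{a.e.}
\end{equation}

\textbf{Step 2}: We estimate the errors. Since $p\cdot z\leq1$ on $F(x_*)$, we have $p\cdot d_j\leq1+LM^2jh$. Thus $0\leq\nu_j-1\leq LM^2jh$ at every push. The increment of $Y$ over step $j$ is $hv$ for a push and $hd_{\sigma(j)}$ otherwise. By (S3),
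$$
|Y(jh)-x_*-hy_j|\leq LM^3h^2\sum_{\sigma(i)=0}i\leq C_1\delta Kh.
$$
Together with (S2), this gives $\sup|Y-\hat X|\leq C_1Kh$. On step $j$ we have $|Z-\hat X|\leq M(j-\sigma(j))h$. Using (S3) again, we find $\int_0^\delta e\leq C_1\delta Kh$. Also $e\leq2M^2\delta$. Hence (\ref{fil}) yields
\begin{equation}\label{err}
|\dot X-\dot Y|\leq C_1\delta,\qquad\int_0^\delta|\dot X-\dot Y|\,dt\leq C_1\delta Kh.
\end{equation}
We now fix $\delta$, independently of $\eps$ and $N$, so small that
\begin{equation}\label{small}
|\dot X-\dot Y|\leq\frac1{2L},\qquad|X(jh)-x_*-hy_j|\leq\frac{Kh}{2L}.
\end{equation}

\textbf{Step 3}: We check the constraint one step at a time, starting from $H(x_*)\geq0$. During a push beginning at time $t_0$, (\ref{push}) and (\ref{small}) give $|X(t_0+t)-X(t_0)-tv|\leq t/L$. Therefore $H(X(t_0+t))\geq H(X(t_0))$. During any other step, (S1) and (\ref{small}) give
$$
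H(X(t))\geq Kh-Kh/2-LMh\geq0.
$$
Since $|X-x_*|\leq\rho$, the trajectory stays in $\Sb$.

Finally, $\sup|X-\hat X|\leq CKh$, and $D(u,\hat u)$ is at most $h$ times the size of the schedule. The stated bounds follow from Lemmas \ref{general} and \ref{planar}.\epf

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $x_0\in\Sb$, $|x_0|\leq r_0$. Let $\eps>0$, and let $\hat u$ be a control with $\dist(X^{\hat u}(t),\Sb)\leq\eps$ on $[0,T]$.

(i) For every $\lambda\geq2$ there is $u\in\mathcal A$ with
$$
\sup|X^u-X^{\hat u}|\leq C\lambda\eps,\qquad D(u,\hat u)\leq C\Big(\lambda\eps+\frac1{\ln\lambda}\Big).
$$

(ii) There is $u\in\mathcal A$ with
$$
D(u,\hat u)+\sup|X^u-X^{\hat u}|+\int_0^T\big(|\dot X^u-\dot X^{\hat u}|+|u-\hat u|\big)dt\leq C\omega_m(\eps).
$$
\end{theorem}
\pf Let $k_*=T/\delta$. Suppose that $u$ has been defined on $[0,k\delta]$ and is feasible there. Put
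$$
\eps_k=\eps+\exp(M\delta)\sup_{[0,k\delta]}|X^u-X^{\hat u}|.
$$
Continue from $X^u(k\delta)$ with the control $\hat u$ for a time $\delta$. This continuation stays within $\eps_k$ of both $X^{\hat u}$ and $\Sb$. Repair it by Lemma \ref{local}. Then $\eps_{k+1}\leq C2^N\eps_k$, and after $k_*$ stages
$$
\sup|X^u-X^{\hat u}|\leq C2^{Nk_*}\eps,\qquad D(u,\hat u)\leq C(2^{Nk_*}\eps+1/N).
$$
The choice $N=\lceil(\log_2\lambda)/k_*\rceil$ proves (i).

By (\ref{gron}), it is enough in (ii) to bound $D(u,\hat u)$. For $m\geq3$, take $\lambda=2+\eps^{-1/2}$ in (i), and use $D\leq T$ when $\eps>1$. For $m\leq2$, use the last assertion of Lemma \ref{local} at each stage. Then $\eps_k\leq C\eps$ for all $k$, and $D(u,\hat u)\leq C\omega_m(\eps)$.\epf

The proof also covers differential inclusions, which are the setting of \cite{BBV10,BBV11,BF11}.

\begin{corollary}
Let $G$ be a bounded Lipschitz multifunction on $\R^m$ with nonempty compact values, and let Assumption \ref{A2} hold with $F=\operatorname{co}G$. Let $\hat X$ solve $\dot X\in G(X)$ on $[0,T]$, with $\hat X(0)\in\Sb$, $|\hat X(0)|\leq r_0$ and $\dist(\hat X(t),\Sb)\leq\eps$. Then some solution $X$ with $X(0)=\hat X(0)$ stays in $\Sb$ and satisfies
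$$
\int_0^T|\dot X-\dot{\hat X}|\,dt\leq C\omega_m(\eps),
$$
where $C$ depends only on $G,\Sb,T,r_0$.
\end{corollary}
\pf Let $M\geq1$ bound $G$ and its Lipschitz constant. Filippov's theorem \cite[Theorem 10.4.1]{AF90} states that if $Y$ is absolutely continuous and $\dist(\dot Y,G(Y))\leq e\in L^1$, then some solution $X$ with $X(0)=Y(0)$ satisfies (\ref{fil}).

In Step 1 of Lemma \ref{local}, define $\dot Y$ directly. On a push, use elements of $G(x_*)$ in place of the vectors $b(x_*,u_i)$. On the other steps, use the shifted velocity of $\hat X$. Then $\dot Y\in G(Z)$, so Filippov's theorem supplies $X$ with (\ref{fil}), and Steps 2 and 3 are unchanged. By (\ref{err}), $\int_0^\delta|\dot X-\dot{\hat X}|\,dt$ is at most $CKh$ plus $2Mh$ times the size of the schedule.

In the proof of Theorem \ref{main}, obtain the continuation by applying Filippov's theorem to $\hat X(t)+X(k\delta)-\hat X(k\delta)$. It differs from $\hat X$ by at most $C\eps_k$ in $W^{1,1}$. The same choices of $N$ and $\lambda$ complete the proof.\epf

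\begin{theorem}\label{value}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For all $n\geq1$ and all $x_0,\tilde x_0\in\Sb$ of norm at most $r_0$ with $x_0\neq\tilde x_0$,
$$
0\leq V(x_0)-V_n(x_0)\leq C\omega_m(1/n),\qquad|V(x_0)-V(\tilde x_0)|\leq C\omega_m(|x_0-\tilde x_0|).
$$
\end{theorem}
\pf By (\ref{gron}) and Assumption \ref{A3}, $|J(u)-J(\hat u)|\leq CD(u,\hat u)$. We have $\mathcal A\subset\mathcal A_n$, and Theorem \ref{main} applies to every $\hat u\in\mathcal A_n$ with $\eps=MT/n$. This proves the first estimate. If a control is feasible from $x_0$, then using it from $\tilde x_0$ changes the trajectory and the cost by at most $C|x_0-\tilde x_0|$. Theorem \ref{main} and symmetry give the second estimate.\epf

\begin{remark}
If $f$ is continuous and independent of $t$, the running cost can be added to the state. The known uniform estimate, which is Theorem \ref{main}(i) with $\lambda=2$, then gives $V-V_n=O(1/n)$ in every dimension. Theorem \ref{value} requires no regularity in $t$. It covers, for example, the tracking of an arbitrary bounded measurable signal.
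\end{remark}

\section{Sharpness of the estimates}
All examples in this section have $b(x,u)=u$. We begin with $m=3$, on the time interval $[-1,1]$, with
$$
U=\{u\in\R^3:|u_1|+|u_3|\leq1,\ |u_2|\leq1\},\qquad X(-1)=(-1,0,0).
$$
For every trajectory, the delay $\tau(t)=t-X_1(t)$ is nondecreasing, $\tau(-1)=0$, and $X_3\leq\tau$. The set $\Sb$ will lie above a family of narrow valleys. The $N$-th valley has a small bump at its entrance, which forces a delay. It then has turns at $N$ different scales, so that every small delay is expensive.

Let $N\in\{4,8,16,\dots\}$. For $5\leq k\leq N+4$, put $\ell_k=2^{-k}/(4N)$. To each half-open dyadic interval $I\subset[0,1)$ of length $2^{-k}$, with midpoint $c_I$, attach the dyadic interval
$$
I^*=[c_I,c_I+2\ell_k).
$$
Let $\Omega$ be the complement in $[0,1)$ of all the $I^*$. Each value of $k$ removes measure at most $1/(2N)$, so $|\Omega|\geq1/2$.

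If $I$ meets $\Omega$, then $I^*$ is maximal among these intervals. Indeed, suppose that $I^*\subset\tilde I^*$ with $\tilde I$ longer than $I$. Since $I$ meets $\Omega$, it is not contained in $\tilde I^*$, so $\tilde I^*\subsetneq I\subsetneq\tilde I$. Then $I$ begins at the midpoint of $\tilde I$. Hence $\tilde I^*$ lies in the left half of $I$ and misses $I^*$, a contradiction.

On each maximal $I^*$, let $\gamma_N$ be the distance to the endpoints of $I^*$, and let $\gamma_N=0$ elsewhere. Then $\gamma_N$ is $1$-Lipschitz and $0\leq\gamma_N\leq\ell_5=1/(128N)$. With $\beta_N=2^{-N-1}$, define
\begin{align*}
g_N(x_1,x_2)&=2\,|x_2-1/N-\gamma_N(x_1)|+(\beta_N-|x_1-\beta_N|)^+,\\
\Sb&=\big\{x\in\R^3:\ x_3\geq\min\{2x_1^+,\ \inf\nolimits_Ng_N(x_1,x_2)\}\big\}.
\end{align*}
This is a Lipschitz epigraph and $(0,0,1)\in U$, so Assumptions \ref{A1} and \ref{A2} hold.

If $|x_2-1/N|\leq1/(8N)$, then $g_{N'}(x_1,x_2)\geq1/(2N)>\ell_5$ for every $N'\neq N$. Consequently, a feasible trajectory with $\tau(1)\leq\ell_5$ satisfies
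\begin{equation}\label{valley}
\tau(t)\geq\min\{2X_1(t)^+,\ g_N(X_1(t),X_2(t))\}\quad\text{whenever }\Big|X_2(t)-\frac1N\Big|\leq\frac1{8N}.
\end{equation}

\begin{lemma}\label{teeth}
Let $X$ be a trajectory in $\Sb$ with $\tau(1)\leq\ell_5$ and $|X_2-1/N|\leq1/(8N)$ on $[0,1]$. Then
$$
\int_0^1|\dot X_2-\dot\gamma_N|\,dt\geq\frac1{32N}.
$$
\end{lemma}
\pf There is a time $t_*$ with $X_1(t_*)=\beta_N$, and $0<t_*\leq\beta_N+\ell_5\leq1/8$. By (\ref{valley}), $\tau(t_*)\geq\beta_N>\ell_{N+4}$. Since $\tau$ is nondecreasing, the sets
$$
W_k=\{t\in[t_*,1]:\ell_k/2<\tau(t)\leq\ell_k\},\qquad5\leq k\leq N+4,
$$
are intervals that partition $[t_*,1]$.

Let $I\subset W_k$ be a dyadic interval of length $2^{-k}$ that meets $\Omega$. Consider the times $t_1=c_I+\ell_k$ and $t_2=c_I+2\ell_k$ in $I$, and write $\tau_i=\tau(t_i)$. We have $X_1(t_i)=t_i-\tau_i\geq c_I>\tau_i$, so (\ref{valley}) gives
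$$
|X_2(t_i)-1/N-\gamma_N(t_i-\tau_i)|\leq\tau_i/2.
$$
Since $I^*$ is maximal, $\gamma_N(t_1-\tau_1)=\gamma_N(t_1)-\tau_1$ and $\gamma_N(t_2-\tau_2)=\gamma_N(t_2)+\tau_2$. Thus $X_2-1/N-\gamma_N$ is at most $-\ell_k/4$ at $t_1$ and at least $\ell_k/4$ at $t_2$. Therefore
$$
\int_I|\dot X_2-\dot\gamma_N|\,dt\geq\frac{\ell_k}2=\frac{|I|}{8N}.
$$
These intervals $I$, over all $k$, are disjoint. They cover $\Omega\cap[t_*,1]$ except for a set of measure at most $\sum_{k\geq5}2\cdot2^{-k}=1/8$. Their total length is therefore at least $1/4$, which proves the lemma.\epf

\begin{theorem}\label{sharp}
For each $m\geq1$ there are a convex polytope $U\subset\R^m$, a Lipschitz epigraph $\Sb$, a point $x_0\in\Sb$ and $T,c>0$ with the following properties. The system $\dot X=u$ satisfies Assumptions \ref{A1} and \ref{A2}, and for every $n\geq4$ there is $\hat u\in\mathcal A_n$ such that
$$
\int_0^T|u-\hat u|\,dt\geq c\,\omega_m(1/n)\qquad\text{for all }u\in\mathcal A.
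$$
\end{theorem}
\pf \textbf{Case 1:} $m\geq3$. It suffices to treat $m=3$ and add unconstrained coordinates. We use the example above. Let $N$ be the least power of $2$ with $N\geq\max(4,\log_2n)$, so that $N\leq2\log_2n$. Let $\hat u$ be the velocity of
\begin{equation}\label{ref}
\hat X(t)=\big(t,\ \min(1+t,1)/N+\gamma_N(t),\ 0\big).
\end{equation}
This trajectory lies in $\Sb$ outside the time interval $(0,2^{-N})$. That interval contains none of the sampling times $-1+2i/n$, so $\hat u\in\mathcal A_n$.

Suppose that $u\in\mathcal A$ and $\int|u-\hat u|\,dt\leq\ell_5$. Then $\tau(1)\leq\ell_5$ and $|X_2-1/N|\leq2\ell_5$ on $[0,1]$. Lemma \ref{teeth} gives $\int|u-\hat u|\,dt\geq4\ell_5$, a contradiction. Hence every $u\in\mathcal A$ satisfies $\int|u-\hat u|\,dt>\ell_5\geq1/(256\log_2n)$.

\textbf{Case 2:} $m=2$. We adapt the zigzag of \cite{BBV10} to the sampling times. Take $T=1$, $h=1/n$, $U=\{1\}\times[-2,2]$, $\Sb=\{|x_2|\leq x_1\}$ and $x_0=0$. With $s_k=5^kh$ for $k\geq0$, let $\hat X_2$ be the piecewise linear function with $\hat X_2(0)=0$ and
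$$
\hat X_2(s_k)=\hat X_2(s_k+h)=(-1)^ks_k,\qquad\hat X_2(s_k+h/2)=(-1)^k(s_k+h).
$$
Its slopes lie in $[-2,2]$, and $(t,\hat X_2(t))\in\Sb$ at all sampling times. Every feasible trajectory has $(-1)^k(\hat X_2-X_2)(s_k+h/2)\geq h/2$ whenever $s_k<1$. Hence $\int|u-\hat u|\,dt\geq(h/2)\log_5n$.

\textbf{Case 3:} $m=1$. Take $T=1$, $U=[-1,1]$, $\Sb=[0,\infty)$ and $x_0=0$. Let $\hat X$ go down to $-1/(2n)$ and return to $0$ within the first sampling interval, and then stay at $0$.\epf

Every $\hat u\in\mathcal A_n$ has violation $O(1/n)$, so the rates in Theorem \ref{main}(ii) cannot be improved. The costs $f=|u-\hat u(t)|$, $\Psi=0$ show that the bound on $V-V_n$ in Theorem \ref{value} is also optimal as a bound uniform over costs. These costs depend on $n$. For a single cost we have the following weaker lower bound, which still excludes every power rate.

\begin{theorem}\label{fixed}
In the three-dimensional example there is one cost satisfying Assumption \ref{A3} for which $V-V_n\geq1/(512\log_2^2n)$ for all $n\geq4$.
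\end{theorem}
\pf Let $\phi_N:\R\to[0,1/N]$ be $16$-Lipschitz, equal to $1/N$ where $|s-1/N|\leq1/(16N)$, and equal to $0$ where $|s-1/N|\geq1/(8N)$. These functions have disjoint supports. With $\dot\gamma_N$ the right derivative, put
$$
f=1-u_1+1_{\{t>0\}}\sum_N\phi_N(x_2)\,|u_2-\dot\gamma_N(t)|,\qquad\Psi=-\sum_N\frac{\phi_N(x_2)}{128N}.
$$
The trajectory (\ref{ref}) has cost $-1/(128N^2)$. Thus $V_n\leq-1/(512\log_2^2n)$, and it remains to prove $V\geq0$.

Suppose that a feasible trajectory has negative cost. Since $\int(1-u_1)\,dt=\tau(1)$, there is $N$ with $|X_2(1)-1/N|<1/(8N)$ and $\tau(1)<1/(128N^2)\leq\ell_5$. For $t\geq2\ell_5$ we have $2X_1(t)>\tau(t)$. At such times, (\ref{valley}) improves the bound $|X_2-1/N|\leq1/(8N)$ to $|X_2-1/N|\leq2\ell_5$. By continuity the improved bound holds on all of $[2\ell_5,1]$. Since $|u_2|\leq1$, we get $|X_2-1/N|\leq4\ell_5$, and hence $\phi_N(X_2)=1/N$, on $[0,1]$. By Lemma \ref{teeth} the cost is at least $1/(32N^2)-1/(128N^2)>0$, a contradiction.\epf

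\appendix
\section{The rearrangement in the plane}
\noindent\textbf{Proof of Lemma \ref{planar}}. Let $m=2$, and let $w$ be a unit vector with $p\cdot w=0$. Write each vector as $z=z'w+z''v$, so that $z''=p\cdot z$. Then $|d_j'|,|d_j''|\leq A:=2LM^2$. Put
$$
\Phi(z)=z''-L|z'|,\qquad\pi_s(z)=z''+sz'.
$$
By (\ref{Hp}) and (\ref{path}), $H(y_j)\geq K_0$ as soon as
\begin{equation}\label{goal}
\Phi(y_j-z_i)\geq2K_0\qquad\text{for some }i.
\end{equation}

Every step will be either kept or a push with $\nu_j=\max(1,d_j'')$. Let $\xi_j=y_j-z_j$. A kept step leaves $\xi$ unchanged. A push changes $\xi'$ by $-d_j'$ and increases $\xi''$ by $(1-d_j'')^+$. Fix
$$
\kappa=\frac1{2L},\qquad s_*=\frac1{8A},\qquad c_1=\frac{s_*}{4L},\qquad c_2=\frac{c_1}{4A},
$$
and integers $j_0\geq4K_0+2LA$ and $Q\geq j_0+1$ with $c_1Q\geq2K_0+2LA$.

The following stopping rule overrides all other rules: once $\Phi(\xi_j)\geq2K_0$, keep all later steps. From then on, (\ref{goal}) holds with $i=j$. Until the rule applies, the first $j_0$ steps are pushes and the later steps follow the two phases below. To obtain (S1), we verify (\ref{goal}) for each $j\geq j_0$ before the stop.

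\textbf{Step 1}: The first phase. For $j\geq j_0$, put
$$
\alpha_j=\min_{0\leq i\leq j-j_0}\big(z_i'-\kappa(j-j_0-i)\big),\qquad
\beta_j=\max_{0\leq i\leq j-j_0}\big(z_i'+\kappa(j-j_0-i)\big).
$$
At each step $\beta_j$ increases, and $\alpha_j$ decreases, by at least $\kappa$. Also $\alpha_{j_0}=\beta_{j_0}=y_{j_0}'=0$.

Call a step $j>j_0$ slow if $d_j''\leq1/2$, and let $q_j$ count the slow steps up to $j$, with $q_j=0$ for $j\leq j_0$. Every slow step is a push. Any other step is a push if $y_{j-1}'+d_j'>\beta_j$ (a right push) or if $y_{j-1}'+d_j'<\alpha_j$ (a left push), and is kept otherwise. The phase ends at the first index $a$ with $q_a=Q$, if there is one.

Throughout this phase $y_j'\in[\alpha_j,\beta_j]$. Moreover, $y''$ increases by at least $1/2$ at each step, and $\xi_i''\geq q_i/2$. Hence
\begin{equation}\label{rise}
(y_j-z_i)''\geq(j-i)/2+q_i/2\qquad(i\leq j).
\end{equation}
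There is $i\leq j-j_0$ with $|y_j'-z_i'|\leq\kappa(j-j_0-i)+A$. Indeed, if $y_j'$ lies between two of the numbers $z_0',\dots,z'_{j-j_0}$, it is within $A$ of one of them. Otherwise we take an index that attains $\alpha_j$ or $\beta_j$. By (\ref{rise}), $\Phi(y_j-z_i)\geq j_0/2-LA\geq2K_0$, which is (\ref{goal}).

\textbf{Step 2}: We count the pushes of the first phase. At a right push, $d_j'>\kappa$ and $y_j'>\beta_j-A$, while $z_j'\leq\beta_j+Aj_0$. So a right push decreases $\xi'$ by more than $\kappa$ and leaves $\xi_j'\geq-AQ$. Left pushes behave symmetrically. By induction,
\begin{equation}\label{horiz}
|\xi_j'|\leq AQ+Aq_j\leq2AQ.
\end{equation}
It follows that an interval of steps after $j_0$ with no left push contains at most $5AQ/\kappa$ right pushes, and conversely.

If a right push and a left push occur at steps $i<j$, in either order, then
$$
A(j-i)\geq|y_j'-y_i'|\geq\beta_i-\alpha_i-2A\geq2\kappa(i-j_0)-2A.
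$$
Thus $j-i\geq\kappa i/A$ once $i$ exceeds a constant. Therefore each range $2^k\leq j<2^{k+1}$ contains at most $C$ pushes of the first phase.

\textbf{Step 3}: The second phase, $j>a$. Replacing $w$ by $-w$ if necessary, assume $\xi_a'\leq0$. From now on $\xi_j''\geq Q/2$, so the stopping rule applies whenever $|\xi_j'|\leq A$. Hence $\xi_j'<0$ until the stop.

For $j\geq a$, let $\theta_j$ be $Q$ plus the number of pushes in $(a,j]$, and let
$$
s_j=\min\{L,\ s_*+c_2\ln(\theta_j/Q)\}.
$$
Keep step $j$ if $\pi_{s_{j-1}}(d_j)\geq0$ and $\pi_L(d_j)\geq0$, and push otherwise. Since $\pi_s$ is affine in $s$, for $a\leq i\leq j$ we have
\begin{equation}\label{mono}
\pi_s(y_j-y_i)\geq\theta_j-\theta_i\quad(s_j\leq s\leq L),\qquad
0\leq s_j-s_i\leq c_2\,\frac{\theta_j-\theta_i}{\theta_i}.
\end{equation}
We claim that
\begin{equation}\label{gain}
|\xi_j'|\leq2A\theta_j,\qquad\pi_{s_j}(\xi_j)\geq c_1\theta_j.
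\end{equation}
The first bound follows from (\ref{horiz}). The second holds at $j=a$, because $\pi_{s_*}(\xi_a)\geq Q/2-2AQs_*=Q/4$.

Consider a push at step $j$, and let $s=s_{j-1}$. It increases $\pi_s(\xi)$ by $\max(1,d_j'')-\pi_s(d_j)$. If $\pi_s(d_j)<0$, this is at least $1$. Otherwise $\pi_L(d_j)<0\leq\pi_s(d_j)$, so $d_j'<0$ and $d_j''<L|d_j'|$. The increase is then
$$
(1-d_j'')^++s|d_j'|\geq\min\{1/2,\ s_*/(2L)\}=2c_1.
$$
Replacing $s_{j-1}$ by $s_j$ loses at most $2A\theta_jc_2/\theta_{j-1}\leq c_1$. This proves (\ref{gain}).

If $s_j=L$ and $\xi_j'<0$, then $\Phi(\xi_j)=\pi_L(\xi_j)\geq c_1Q$, and the stopping rule applies. So the second phase contains at most $Q\exp(L/c_2)$ pushes.

\textbf{Step 4}: We verify (\ref{goal}) in the second phase before the stop, where $y_j'<z_j'$. By Step 1, there is $i_0\leq a$ with $\Phi(y_a-z_{i_0})\geq2K_0$. At least one of three cases occurs.

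\textbf{Case 1:} $y_j'\leq z_{i_0}'$. By (\ref{mono}),
$$
\Phi(y_j-z_{i_0})=\pi_L(y_j-z_{i_0})\geq\pi_L(y_a-z_{i_0})\geq\Phi(y_a-z_{i_0})\geq2K_0.
$$

\textbf{Case 2:} $z_{i_0}'<y_j'\leq z_a'$. Choose $i\leq a$ with $|y_j'-z_i'|\leq A$. By (\ref{rise}), $(y_a-z_i)''\geq Q/2$. Also $y_j'-y_a'\leq|\xi_a'|\leq2AQ$, so (\ref{mono}) gives
$$
(y_j-y_a)''\geq\theta_j-Q-2AQs_j\geq-2AQs_*=-Q/4.
$$
Hence $\Phi(y_j-z_i)\geq Q/4-LA\geq2K_0$.

\textbf{Case 3:} $z_a'<y_j'<z_j'$. Choose $i\in[a,j]$ with $|y_j'-z_i'|\leq A$. By (\ref{mono}) and (\ref{gain}),
$$
\pi_{s_j}(y_j-z_i)=\pi_{s_j}(y_j-y_i)+\pi_{s_j}(\xi_i)
\geq\theta_j-\theta_i+c_1\theta_i-2A\theta_i(s_j-s_i)\geq c_1Q.
$$
Hence $\Phi(y_j-z_i)\geq c_1Q-2LA\geq2K_0$.

\textbf{Step 5}: We have proved (S1) with $K=K_0$. By (\ref{horiz}), (\ref{gain}) and the bound on the number of pushes in Step 3, $|\xi_j'|\leq C$. Before the stop, $0\leq\xi_j''<2K_0+L|\xi_j'|$, and one step increases $\xi''$ by at most $1+A$. This gives (S2). Each range $2^k\leq j<2^{k+1}$ contains at most $C$ pushes in all. So the size is at most $C\ln(n+1)$, and the indices of the pushes add up to at most $Cn$, which is (S3).

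For $m=1$, use the same construction with $z'=0$ for every vector $z$. There are then no left or right pushes, and the stopping rule applies by the end of the first phase. The size is at most $j_0+Q$.\epf

\end{document}
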